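# Per-example losses can only recover the principal components slowly

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear autoencoder can be regularized so that its $k$ latent units converge to the ordered principal components, but the standard ways of doing so are ill-conditioned. We show that no choice of regularizer avoids this. Consider any smooth loss that averages over examples and whose minimizer is aligned with the principal components on all datasets near a given one. If the input dimension $m$ is at least $3k+2$, its Hessian has condition number at least $k^2/(1+\ln R)^2$, where $R$ is the ratio between the largest and smallest weight norms of the latent units. The cause is a rigidity theorem: along rotations of the components, every such loss with a nondegenerate minimizer has exactly the curvature of nested dropout. For prescribed weight norms, we determine the best possible condition number for every spectrum. We also prove lower bounds for models with additional parameters and for diagonal preconditioning. By contrast, a classical per-example update that is not a gradient needs logarithmically many iterations on instances where gradient descent on any such loss with bounded $R$ needs $\Omega(k^2)$.

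## 1 Introduction

The usual way to obtain a representation with a desired structure is to design a loss whose minimizer has that structure, and then to follow its gradient. When training is slow, one looks for a better loss. It is rarely known whether a better loss exists.

Linear autoencoders (LAEs) are a setting in which this question is precise. The reconstruction loss determines only the principal subspace [1]. To obtain the individual components, a method must break the rotational symmetry of the latent space. Bao et al. [2] studied two losses that do so, non-uniform $\ell_2$ regularization and nested dropout [13], and proved that their conditioning deteriorates with the latent dimension $k$. They observed that Adam does not repair this scaling. They also proposed the rotation augmented gradient (RAG), which is much faster in experiments and is not the gradient of any loss.

This leaves two explanations. Either these two losses are poorly designed, or following a gradient is itself the obstacle. We prove that, for losses that average over examples, the second is correct. The losses we consider need not be quadratic in the data, rotation invariant, or efficiently computable. They may even be tailored to the dataset at hand, provided that they remain correct when it is slightly perturbed.

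The paper makes four contributions. 1) We show that every such loss has the rotational curvature of nested dropout for some prior (Section 4.1). 2) We deduce a condition number of order $k^2$ and corresponding iteration lower bounds, and we construct a loss that attains the exact optimum (Sections 4.2, 4.3). 3) We show that removing the obstruction with additional parameters takes about as many as the autoencoder already has, and that diagonal preconditioning typically gains only logarithmic factors (Sections 5, 6). 4) We obtain an exponential separation in iteration count between per-example gradients and per-example update rules (Section 7).

## 2 Preliminaries

The parameters are $\theta=(W_1,W_2,\xi)$, where $W_1\in\mathbb R^{k\times m}$ is the encoder, $W_2\in\mathbb R^{m\times k}$ is the decoder, and $\xi$ collects any other trainable parameters. We write $n=m-k$ and assume $n\ge2$.

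A *data distribution* is a finitely supported probability measure on $\mathbb R^m$ with mean zero. We fix one, $P_0$, whose covariance $\Sigma$ has eigenvalues $\lambda_1>\dots>\lambda_{k+1}\ge\dots\ge\lambda_m$ and orthonormal eigenvectors $u_1,\dots,u_m$. The matrix $U=[u_1,\dots,u_k]$ lies on the Stiefel manifold $\mathrm{St}$ of $m\times k$ matrices with orthonormal columns. Let $\Pi=I-UU^\top$ be the projection onto $U^\perp$.

**Per-example losses.** We consider objectives
$$L_P(\theta)=\mathbb E_{x\sim P}\,\ell(\theta,x),$$
where $\ell$ is $C^\infty$ in $\theta$ near the solution and arbitrary in $x$. This includes weight penalties, activation penalties, and expectations over dropout masks or latent noise.

The *aligned* parameters form the linear space $\mathcal A$ of all $(S_1U^\top,US_2,\xi)$ with $S_1,S_2$ diagonal. At a minimizer, the scales $S_1,S_2$ and the vector $\xi$ may depend on the data. We describe this by a smooth map
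$$\Theta(U,s)=\big(S_1(s)U^\top,\;US_2(s),\;\xi(s)\big),\qquad U\in\mathrm{St},\ s\in\mathbb R^q,$$
and call $s$ the *side parameters*.

**Definition 2.1.** The loss *recovers the principal components near $P_0$ with $q$ side parameters* if there are such a map $\Theta$ and a local minimizer $\theta^*=\Theta(U,s_0)$ of $L_{P_0}$, with invertible scales, such that:

1. For any data distributions $P_1,\dots,P_N$ and all sufficiently small $\epsilon_1,\dots,\epsilon_N\ge0$, the loss on $P_\epsilon=P_0+\sum_a\epsilon_a(P_a-P_0)$ has a local minimizer $\Theta(U_\epsilon,s_\epsilon)$. Here $U_\epsilon$ holds the top $k$ eigenvectors for $P_\epsilon$, and $(U_\epsilon,s_\epsilon)\to(U,s_0)$ as $\epsilon\to0$.
2. The Hessian of $L_{P_0}\circ\Theta$ at $(U,s_0)$ is positive definite.

One can always let $s$ list all the scales and $\xi$, so that $q=2k+\dim\xi$. With this choice, condition 1 says only that the minimizer stays aligned under small changes of the data. If condition 2 fails, the Hessian of $L_{P_0}$ is singular and its condition number is infinite. Often a smaller $q$ suffices: non-uniform $\ell_2$ regularization has $q=k$, and nested dropout has $q=0$ with $S_1=S_2=I$.

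The weight norm of latent unit $i$ at $\theta^*$, and the ratio of these norms, are
$$\rho_i=\sqrt{(S_1)_{ii}^2+(S_2)_{ii}^2},\qquad R=\max_i\rho_i/\min_i\rho_i .$$

**Conditioning.** Let $H=\nabla^2L_{P_0}(\theta^*)$, with largest eigenvalue $M$. Nested dropout has flat rescaling directions that do not affect alignment, so we use a condition number that ignores them. For a tangent vector $\dot U=[\dot u_1,\dots,\dot u_k]$ of $\mathrm{St}$ and $v=d\Theta(\dot U,\dot s)$,
$$\operatorname{dist}(v,\mathcal A)^2=\sum_i\rho_i^2\|\dot u_i\|^2\le\|v\|^2,\quad\text{with equality if }\dot s=0. \tag{1}$$

**Definition 2.2.** Let $\mu$ be the minimum of $v^\top Hv$ over $v=d\Theta(\dot U,\dot s)$ with $\operatorname{dist}(v,\mathcal A)=1$. The *alignment condition number* is $\kappa=M/\mu$.

By (1), $1\le\kappa\le\operatorname{cond}(H)$. Lower bounds on $\kappa$ therefore apply to the ordinary condition number too.

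## 3 Related work

Uniform $\ell_2$ regularization leaves an orthogonal symmetry in the LAE [9]. Individual components are recovered by nested dropout [13], related prefix and Matryoshka losses [11, 18], non-uniform $\ell_2$ regularization [2], and linear VAEs [10]. On the Stiefel manifold, nested dropout reduces to the weighted trace studied by Brockett [3].

The closest results concern the conditioning of individual objectives. Bao et al. [2] prove a lower bound of $8\lambda_1(k-1)^2/(\lambda_1-\lambda_k)$ for nested dropout, and a spectrum-dependent bound for non-uniform $\ell_2$ regularization. Gao et al. [7] compute the condition number of a weighted trace penalty. Both works choose weights according to the eigenvalue gaps, as does Siegel [17] for the Brockett cost. The telescoping argument of Theorem 2 and the weights of Theorem 4 follow this line of work. What is new is Theorem 1, which makes the calculation apply to every per-example loss. We know of no earlier lower bound over all such losses. Preconditioners for Brockett-type problems are studied in [12, 16]. Non-diagonal preconditioners are outside our lower bounds.

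Sanger's rule [15], RAG [2] and EigenGame Unloaded [8] learn ordered components with updates that are not gradients. Their motivation includes the empirical observation that such updates can outperform optimization.

Our proof uses an idea from property elicitation. Osband's principle relates the gradient of a consistent loss to the equations that define its target, and symmetry of second derivatives then restricts the loss further [5]. Frongillo [6] shows that eigenvectors of a density matrix can be elicited. We determine the curvature that a loss eliciting them must have, even when other, unspecified quantities are learned alongside them.

## 4 Arbitrary per-example losses

Throughout Sections 4–6, the loss satisfies Definition 2.1. In this section we assume $q\le n-2$. For an LAE without further parameters, this holds whenever $m\ge3k+2$. We first describe the loss landscape, then derive slow convergence, and finally show that the bound is attained.

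### 4.1 Loss landscape

Let $b_1>\dots>b_k>0$, and set $b_j=\rho_j=0$ for $j>k$. On $\mathrm{St}$, nested dropout with prior proportional to $b_j-b_{j+1}$ is
$$f_b(U,x)=\sum_{j=1}^k(b_j-b_{j+1})\Big\|x-\sum_{i\le j}u_iu_i^\top x\Big\|^2=b_1\|x\|^2-\sum_{i=1}^kb_i(u_i^\top x)^2 .$$
The Hessian of its expectation at the principal components is
$$\mathcal B_b(\dot U)=2\sum_{i=1}^kb_i\,\dot u_i^\top(\lambda_iI-\Sigma)\,\dot u_i .$$

**Theorem 1 (Rigidity Theorem).** *Assume $q\le n-2$. There are $b_1>\dots>b_k>0$ and a linear map $\dot U\mapsto\dot s(\dot U)$ such that, for every tangent vector $\dot U$,*
$$v^\top Hv=\mathcal B_b(\dot U),\qquad v=d\Theta\big(\dot U,\dot s(\dot U)\big).$$

For $i\le k$ and $j>i$, let $J_{ij}$ be the tangent vector that rotates $u_i$ toward $u_j$. It has $\dot u_i=u_j$, has $\dot u_j=-u_i$ if $j\le k$, and is zero in the other columns. Then
$$\mathcal B_b(J_{ij})=2(b_i-b_j)(\lambda_i-\lambda_j). \tag{2}$$
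There are about $mk$ such rotations, and the designer of the loss controls their curvatures through only $k$ numbers. In particular, adjacent components cannot be separated more strongly without stiffening the rotations between distant ones.

Appendix B contains the full proof. We outline it here.

*Proof (Sketch).* Because $L_P$ is affine in $P$, there is a direction in parameter space along which its derivative is exactly $u_i^\top\Sigma y$, for each $y\perp u_i$. Commutators of these directions must be compatible with the many changes of the covariance on $U^\perp$ that leave the minimizer fixed. This forces a single weight $b_i$ to govern all rotations of $u_i$ out of the principal subspace. A rotation of $u_i$ toward $u_j$ is the commutator of two such outward rotations, so its curvature is determined by $b_i$ and $b_j$. ∎

### 4.2 Slow convergence to the aligned solution

**Theorem 2 (Conditioning).** *Assume $q\le n-2$. Then*
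$$\kappa\;\ge\;\kappa_q^*:=\max_{1\le i\le k}\ \frac{\lambda_i-\lambda_{m-q}}{\rho_i^2}\sum_{l=i}^k\frac{\rho_l^2+\rho_{l+1}^2}{\lambda_l-\lambda_{l+1}}\;\ge\;\frac{k^2}{(1+\ln R)^2}.$$

The proof is in Appendix C.1. The bound holds at every $P_0$, so no spectrum or eigenbasis avoids it.

To turn this into iteration counts, consider a method $\theta_t=\theta_0-\sum_{j<t}\alpha_{t,j}\nabla L_{P_0}(\theta_j)$ with fixed coefficients. This covers learning rate schedules, heavy-ball momentum and Nesterov momentum. Its linearization at $\theta^*$ is $p_t(H)$, where $p_t$ is a polynomial of degree at most $t$ with $p_t(0)=1$. We call the method *stable at step $t$* if $|p_t|\le1$ on $[0,M]$.

**Corollary 3 (Iteration lower bounds).**

*(a) There is a direction $v$ such that, from $\theta_0=\theta^*+\epsilon v$, every method stable at step $t$ satisfies*
$$\lim_{\epsilon\to0}\frac{\operatorname{dist}(\theta_t,\mathcal A)}{\operatorname{dist}(\theta_0,\mathcal A)}\ge1-\frac{2t}{\sqrt\kappa}.$$
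*For gradient descent with learning rates in $[0,2/M]$, the limit is at least $1-2\sqrt{t/\kappa}$.*

*(b) Suppose that $H\succ0$, that the loss is smooth everywhere, and that $0<\eta<1/\sup_\theta\|\nabla^2L_{P_0}(\theta)\|$. From almost every initialization, gradient descent with learning rate $\eta$ satisfies $\limsup_t\|\theta_t-\theta^*\|^{1/t}\ge1-1/\kappa$.*

The proof is in Appendix C.2. For bounded $R$, halving a small misalignment can take $\Omega(k^2)$ gradient steps, or $\Omega(k)$ steps with momentum.

### 4.3 An optimally conditioned loss

**Theorem 4 (Exact optimum).** *Fix a spectrum and invertible diagonal matrices $S_1,S_2$. There is a smooth per-example loss on $(W_1,W_2)$, with $q=0$, that has the following properties.*

1. *On every data distribution whose top $k+1$ eigenvalues are distinct, its global minimizers are exactly the points $(S_1U^\top,US_2)$, where $U$ holds the ordered principal components up to sign.*
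2. *On every data distribution with the given spectrum, $\operatorname{cond}(H)=\kappa=\kappa_0^*$.*

Thus $\kappa_0^*$ is the smallest condition number of any per-example loss with these minimizers. The formula also shows that the dependence on $R$ is real.

**Corollary 5.** *Let $\lambda_i=\max(k+1-i,0)$. Among losses with $q\le n-2$ and norm ratio at most $R$, the best alignment condition number is of order $k+k^2/(1+\ln R)$.*

Both results are proved in Appendix D.1. Units with much larger weights are barely moved by units with smaller weights, so a large $R$ imitates the one-way influence in Sanger's rule. Reaching $\kappa=O(k)$ in this way requires $R=e^{\Omega(k)}$.

## 5 Additional parameters

A model may also learn per-coordinate noise levels, or a nonlinear network between $W_1$ and $W_2$. Then $q$ can exceed $n-2$. The lower bound weakens gradually.

**Theorem 6.** *If $q\le n^2/32$, then*
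$$\kappa\ge\left(\frac{k}{128\,(1+q/n)(1+\ln R)}\right)^2 .$$
*On the other hand, for every $P_0$ there is a loss with $q=mk$, $R=1$ and $\operatorname{cond}(H)=1$.*

The two parts are proved in Appendices C.3 and D.1. Suppose that $R$ is bounded, $k\le m/2$ and $k\to\infty$. Then $O(m)$ additional parameters leave the quadratic bound intact, and order $mk$ of them are necessary and sufficient for a bounded condition number.

## 6 Diagonal preconditioning

We model an adaptive optimizer near convergence by the update $\theta\leftarrow\theta-\eta G^{-1}\nabla L_{P_0}(\theta)$, where $G$ is a fixed positive diagonal matrix that may depend on the loss and the data. Define $M_G$, $\mu_G$ and $\kappa_G=M_G/\mu_G$ as in Section 2, measuring lengths and distances in the norm $(v^\top Gv)^{1/2}$. Corollary 3 then holds in this norm.

If the eigenvectors are coordinate vectors, $G$ can rescale each rotation separately. For a typical eigenbasis it cannot.

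**Theorem 7.** *Assume $k+q+2\le m/2$ and let $d=\lceil16\ln m\rceil$. Draw $[u_1,\dots,u_m]$ uniformly from the orthogonal group. With probability at least $1-1/m$, the following holds simultaneously for every $P_0$ with this eigenbasis, every loss satisfying Definition 2.1, and every positive diagonal $G$:*
$$\kappa_G\ge\frac18\left(\frac{\lfloor k/d\rfloor}{1+\ln R+\frac12\ln\operatorname{cond}(G)}\right)^2 .$$

The proof is in Appendix C.4. If $R$ and $\operatorname{cond}(G)$ are polynomial in $m$, then $\kappa_G=\Omega(k^2/\log^4m)$. This agrees with the behavior of Adam reported in [2].

## 7 Update rules that are not gradients

A *per-example update rule* has the form $\theta\leftarrow\theta+\mathbb E_x\,g(\theta,x)$, where $g$ need not be a gradient. RAG is an example. On the Stiefel manifold, its linearization contracts $J_{ij}$ at a rate within a factor of two of $\lambda_i-\lambda_j$, without the factor $b_i-b_j$ in (2). On the spectrum of Corollary 5, its fastest and slowest rates differ by a factor $O(k)$. A loss with $q\le n-2$ needs exponentially unbalanced weights to match this.

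The gap can be much larger. Let $Q(W)\in\mathrm{St}$ hold the ordered left singular vectors of $W\in\mathbb R^{m\times k}$. With $W_2=W_1^\top=W$, consider the per-example rule
$$W^{(t+1)}=\mathbb E_x\big[xx^\top Q(W^{(t)})\big]. \tag{3}$$
This is a form of Rutishauser's simultaneous iteration [14]. The following estimate is classical, and Appendix D.2 includes a proof.

**Proposition 8.** *Let $\delta=\min_{i\le k}(\lambda_i^2-\lambda_{i+1}^2)$, and let $\phi<\pi/2$ be the largest principal angle between $W^{(0)}$ and $U$. The $i$th column $w_i$ of $W^{(t+2)}$ satisfies*
$$\min_\pm\|w_i\pm\lambda_iu_i\|\le2^{3/2}\lambda_1^3\,\delta^{-1}(\lambda_{k+1}/\lambda_k)^t\tan\phi .$$

Take $m=3k+2$, $\lambda_i=3-i/k$ for $i\le k$, and $\lambda_{k+1}\le1$. A Gaussian initialization has $\tan\phi=O(m)$ with probability $0.99$. Rule (3) then reaches accuracy $\varepsilon$ in $O(\log(k/\varepsilon))$ iterations, and its solution has $R\le3/2$. On the same data, Corollary 3 gives lower bounds of $\Omega(k^2)$ gradient steps and $\Omega(k)$ momentum steps for every per-example loss on $(W_1,W_2)$ with bounded $R$. The singular value decomposition in (3) does not explain the difference, since the losses are also allowed to compute one.

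## 8 Conclusion

We showed that the slow symmetry breaking of regularized LAEs follows from minimizing an average over examples. Requiring such a loss to return the principal components determines its rotational curvature up to $k$ weights. When the latent units have comparable norms, no choice of these weights is well-conditioned. Update rules that are not gradients do not face this restriction.

The lower bounds concern smooth losses, exact recovery and convergence near the solution, and Section 6 treats a fixed preconditioner. The per-example assumption cannot be dropped: Appendix D.1 gives a loss on pairs of examples, with the eigenvalue gaps built in, that is well-conditioned on the instance of Section 7. We have not determined the optimal dependence on $q$ between $m$ and $mk$, or the effect of Kronecker-factored preconditioners.

## A Table of notation

| Symbol | Description |
|---|---|
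| $m,\ k,\ n$ | Input dimension, latent dimension, and $m-k$ |
| $\lambda_i,\ u_i,\ U,\ \Pi$ | Eigenvalues, eigenvectors, top $k$ eigenvectors, and $I-UU^\top$ |
| $s,\ q$ | Side parameters and their number |
| $\rho_i,\ R$ | Weight norms of the latent units and their largest ratio |
| $H,\ M,\ \mu,\ \kappa$ | Hessian, its top eigenvalue, least alignment curvature, and $M/\mu$ |
| $b_i,\ \mathcal B_b$ | Nested dropout weights and Hessian |
| $J_{ij}$ | Rotation of $u_i$ toward $u_j$ |
| $x\odot y$ | The symmetric matrix $xy^\top+yx^\top$ |
| $Xf$, $df(X)$ | Derivative of $f$ along the vector or vector field $X$ |

## B Proof of the Rigidity Theorem

We prove a more general statement, which also gives Theorem 6.

### B.1 Parameterizing the data by its covariance

In this appendix, $\Sigma_0$ is the covariance of $P_0$ and $\Sigma$ is a variable. Choose $N=m(m+1)/2$ data distributions $P_a$ whose covariances $\Sigma_a$ make the matrices $\Sigma_a-\Sigma_0$ a basis of the symmetric matrices. The mixture weights $\epsilon$ are then affine functions of the covariance $\Sigma$ of $P_\epsilon$. Writing $z=(U,s)$, we have
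$$L_{P_\epsilon}(\Theta(z))=\langle A(z),\Sigma\rangle+a_0(z),$$
where $A$ is a smooth symmetric-matrix-valued function and $a_0$ is smooth. This is the only use of the per-example assumption.

By condition 2 and the implicit function theorem, for $\Sigma$ near $\Sigma_0$ the right side has a locally unique critical point $z(\Sigma)$. It depends smoothly on $\Sigma$, and the Hessian $h$ there is uniformly positive definite.

Let $\mathcal O$ be the set of covariances for which all $\epsilon_a$ are positive and sufficiently small. It is open, and $\Sigma_0$ lies in its closure. For $\Sigma\in\mathcal O$, condition 1 shows that the first component of $z(\Sigma)$ holds the top eigenvectors of $\Sigma$. Since $\Theta(z(\Sigma))$ is stationary for the full loss, $h(w,w)=v^\top Hv$ for $v=d\Theta(w)$, where $H$ is the full Hessian at that point.

**Proposition 9.** *Suppose either that $q\le n-2$ and $p=0$, or that $q\le n^2/32$ and $p=\lfloor8q/n\rfloor$. For a dense set of $\Sigma\in\mathcal O$, there are numbers $b_i>0$, subspaces $\mathcal E_i\subset u_i^\perp$ of codimension at most $p$, and a linear map $\dot s(\cdot)$ with the following property. If $\dot U$ is tangent to $\mathrm{St}$ and $\dot u_i\in\mathcal E_i$ for all $i$, then $w=(\dot U,\dot s(\dot U))$ satisfies*
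$$h(w,w)=\mathcal B_b(\dot U)\le C\|\dot U\|_F^2,$$
*where $C$ does not depend on $\Sigma$.*

The $b_i$ in this statement are not asserted to be ordered. In both cases $p\le n/4$.

### B.2 Proof of Proposition 9

It suffices to find one such $\Sigma$ in each nonempty open subset of $\mathcal O$, so we may shrink that subset finitely many times. First shrink it so that $dz$ has constant rank and $z$ is a submersion onto a submanifold $\mathcal M\subset\mathrm{St}\times\mathbb R^q$. We regard $u_1,\dots,u_k$ and $A$ as functions on $\mathcal M$. All indices $i,j,l$ in this proof are at most $k$.

**Step 1: Two identities.** Differentiating the stationarity condition in a symmetric direction $E$ gives
$$h(dz(E),w)=-\langle dA(w),E\rangle,\qquad w\in T_z\mathcal M. \tag{4}$$
Let $\mathcal K=\ker dz$. Since $h\succ0$ and $dz$ maps onto $T_z\mathcal M$, the map $dA$ is injective on $T_z\mathcal M$. Its image lies in $\mathcal K^\perp$ by (4), and equals $\mathcal K^\perp$ by dimension.

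Differentiating $\Sigma u_i=\lambda_iu_i$ shows that, for $y\perp u_i$,
$$\langle u_i\odot y,E\rangle=2\,y^\top(\lambda_iI-\Sigma)\,du_i(dz(E)).$$
In particular $u_i\odot y\in\mathcal K^\perp$. There is thus a unique $Y_i(y)\in T_z\mathcal M$ with
$$dA(Y_i(y))=-u_i\odot y .$$
It is linear in $y$ and smooth in $(z,y)$. By (4),
$$h(w,Y_i(y))=2\,y^\top(\lambda_iI-\Sigma)\,du_i(w),\qquad w\in T_z\mathcal M. \tag{5}$$
Symmetry of $h$ gives the first identity: for $y\perp u_i$ and $y'\perp u_j$,
$$y'^\top(\lambda_jI-\Sigma)\,du_j(Y_i(y))=y^\top(\lambda_iI-\Sigma)\,du_i(Y_j(y')). \tag{6}$$

Let $\mathcal T=\{T\in\mathcal K:TU=0\}$. A symmetric perturbation with $TU=0$ does not move $U$, so it lies in $\mathcal K$ exactly when it does not move $s$ to first order. Hence $\mathcal T$ has codimension at most $q$ among the symmetric matrices on $U^\perp$.

Extend $y,y'$ smoothly over $\mathcal M$, keeping $y\perp u_i$ and $y'\perp u_j$. The fields $X=Y_i(y)$ and $X'=Y_j(y')$ satisfy
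$$-dA([X,X'])=X(u_j\odot y')-X'(u_i\odot y).$$
The left side lies in $\mathcal K^\perp$. Define $F_{ji}:u_i^\perp\to U^\perp$ by $F_{ji}y=\Pi\,du_j(Y_i(y))$. Pairing the last display with $T\in\mathcal T$ gives the second identity,
$$y'^\top TF_{ji}\,y=y^\top TF_{ij}\,y'. \tag{7}$$

**Step 2: The maps $F_{ji}$ are scalar modulo a small subspace.** By (7), if $T\in\mathcal T$ and $Ty=0$, then $TF_{ji}y=0$.

Choose a largest collection of triples $(i_a,j_a,y_a)$, $a=1,\dots,r$, for which the $2r$ vectors $\Pi y_a$ and $F_{j_ai_a}y_a$ are linearly independent. Let $\mathcal V$ be their span. The symmetric matrices on $U^\perp$ that annihilate all $\Pi y_a$ form a space of dimension $\binom{n-r+1}{2}$. Those that also lie in $\mathcal T$ annihilate $\mathcal V$. Therefore
$$q\ge\binom{n-r+1}{2}-\binom{n-2r+1}{2}=\frac{r(2n-3r+1)}2\ge\frac{rn}4,$$
where we used $2r\le n$. The same count for a single triple gives $q\ge n-1$, so $r=0$ when $q\le n-2$. In both cases $\dim\mathcal V\le p$.

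By maximality, $F_{ji}y\in\mathcal V+\mathbb R\,\Pi y$ whenever $\Pi y\notin\mathcal V$. The coefficient of $\Pi y$ does not depend on $y$. Indeed, if $\Pi y$ and $\Pi y'$ are independent modulo $\mathcal V$, comparing $y$, $y'$ and $y+y'$ shows that their coefficients agree. Since $\dim(U^\perp/\mathcal V)\ge2$, any two admissible vectors can be compared with a third. These vectors span $u_i^\perp$, so there are scalars $c_{ji}$ with
$$(F_{ji}-c_{ji}\Pi)\,y\in\mathcal V\qquad\text{for all }y\perp u_i. \tag{8}$$

**Step 3: Rotations out of the principal subspace.** The vectors $y\in U^\perp$ with $F_{ji}y=c_{ji}y$ and $F_{ij}y=c_{ij}y$ form a subspace of dimension at least $n-2p$. Since $\binom{n-2p+1}{2}>q$, this subspace supports a nonzero $T\in\mathcal T$. Choose a unit vector $y$ in it with $y^\top Ty\ne0$, and take $y'=y$.

Equation (7) gives $c_{ij}=c_{ji}$. Equation (6) then gives $c_{ij}(\lambda_i-\lambda_j)=0$, so $c_{ij}=0$ for $i\ne j$. For $i=j$, equation (5) gives
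$$0<h(Y_i(y),Y_i(y))=2c_{ii}(\lambda_i-y^\top\Sigma y).$$
We may therefore define $b_i=1/c_{ii}>0$, and
$$\mathcal H_i=\{y\in U^\perp:\ du_j(b_iY_i(y))=\delta_{ij}\,y\ \text{ for all }j\}.$$

Suppose that $y\in U^\perp$ and $(\lambda_iI-\Sigma)y\perp\mathcal V$. By (8), the right side of (6) equals $\delta_{ij}b_i^{-1}y'^\top(\lambda_iI-\Sigma)y$ for every $y'\perp u_j$. Since $\lambda_jI-\Sigma$ is invertible on $u_j^\perp$, it follows that $y\in\mathcal H_i$. Hence $\dim\mathcal H_i\ge n-p$.

**Step 4: Smoothness.** The number $c_{ii}$ is the unique eigenvalue of $F_{ii}|_{U^\perp}$ whose algebraic multiplicity exceeds $n/2$. It is therefore a continuous function of $z$, with upper semicontinuous multiplicity. Shrink to the open set where this multiplicity takes its least value $\nu$. There $c_{ii}$ is a simple root of the $(\nu-1)$th derivative of the characteristic polynomial, so it is smooth. Do this for each $i$.

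Each $\mathcal H_i$ is now the kernel of a smooth family of linear maps. After shrinking again, it has constant dimension and varies smoothly.

**Step 5: Rotations within the principal subspace.** Fix $z\in\mathcal M$ and define the linear space
$$\mathcal D=\Big\{w\in T_z\mathcal M:\ w=\sum_lb_lY_l(du_l(w))\Big\}.$$
It contains $b_iY_i(y)$ for every $y\in\mathcal H_i$. We show that it also contains suitable commutators.

Fix $i<j$. Since $n-2p>p$, there is a unit vector $y\in\mathcal H_i\cap\mathcal H_j$ outside $\mathcal V$. Extend it to smooth sections $y_i$ of $\mathcal H_i$ and $y_j$ of $\mathcal H_j$. Put
$$X_i=b_iY_i(y_i),\qquad X_j=b_jY_j(y_j),\qquad w_{ij}=[X_i,X_j].$$
On a neighborhood of $z$ we have $X_iu_l=\delta_{il}y_i$ and $X_ju_l=\delta_{jl}y_j$. Thus the vectors $\dot u_l=du_l(w_{ij})$ are
$$\dot u_i=-X_jy_i,\qquad\dot u_j=X_iy_j,\qquad\dot u_l=0\ \text{ otherwise}.$$
Differentiating $u_l^\top y_i=0$ and $u_l^\top y_j=0$ gives, at $z$,
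$$\dot u_i\in u_j+U^\perp,\qquad\dot u_j\in-u_i+U^\perp. \tag{9}$$
Next,
$$\begin{aligned}-dA(w_{ij})&=X_i(b_j\,u_j\odot y_j)-X_j(b_i\,u_i\odot y_i)\\&=u_j\odot\big(b_j\dot u_j+(X_ib_j)y\big)+u_i\odot\big(b_i\dot u_i-(X_jb_i)y\big).\end{aligned}$$
By injectivity of $dA$,
$$w_{ij}=Y_j\big(b_j\dot u_j+(X_ib_j)y\big)+Y_i\big(b_i\dot u_i-(X_jb_i)y\big).$$
Apply $\Pi\,du_j$ to both sides and use (8). This gives $(X_ib_j)\,y\in\mathcal V$, so $X_ib_j=0$. Applying $\Pi\,du_i$ gives $X_jb_i=0$ in the same way. Hence $w_{ij}\in\mathcal D$.

**Step 6: Conclusion.** For $i<j$, put $e_{ij}=du_i(w_{ij})$ and $e_{ji}=-du_j(w_{ij})$. Let
$$\mathcal E_i=\mathcal H_i+\operatorname{span}\{e_{ij}:j\ne i\}.$$
By (9), $\dim\mathcal E_i=\dim\mathcal H_i+k-1\ge m-1-p$.

Let $\dot U$ be tangent, with $\dot u_i\in\mathcal E_i$ for all $i$. The matrix $\Omega=U^\top\dot U$ is skew-symmetric, and (9) gives $\dot u_i=y_i'+\sum_{j\ne i}\Omega_{ji}e_{ij}$ for some $y_i'\in\mathcal H_i$. Therefore
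$$w=\sum_ib_iY_i(y_i')+\sum_{i<j}\Omega_{ji}\,w_{ij}$$
lies in $\mathcal D$ and has first component $\dot U$. By the definition of $\mathcal D$, it equals $\sum_lb_lY_l(\dot u_l)$, whose $s$-component defines the linear map $\dot s(\dot U)$. Equation (5) now gives $h(w,w)=\mathcal B_b(\dot U)$.

Finally, (5) shows that $w$ is $h$-orthogonal to every vector of $T_z\mathcal M$ with zero first component. Thus $h(w,w)\le h(dz(E),dz(E))$ for any $E$ that moves the eigenvectors by $\dot U$. The map $\Sigma\mapsto U$ is a submersion at $\Sigma_0$, because rotating $\Sigma_0$ rotates its eigenvectors. We can therefore choose $\|E\|_F=O(\|\dot U\|_F)$ uniformly near $\Sigma_0$, which gives the constant $C$. ∎

### B.3 Proof of Theorem 1

Apply Proposition 9 with $p=0$ along a sequence $\Sigma\to\Sigma_0$. Its upper bound and the uniform positivity of $h$ show that the maps $\dot s(\cdot)$ are bounded. Taking $\dot U=J_{i,k+1}$ shows that the $b_i$ are bounded. Passing to a convergent subsequence gives the identity of Theorem 1 at $\Sigma_0$. By condition 2, $\mathcal B_b(J_{l,l+1})>0$ for each $l\le k$. Equation (2) then gives $b_1>\dots>b_k>b_{k+1}=0$. ∎

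## C Conditioning analysis

**Lemma 10.** *If positive numbers $a_1,\dots,a_N$ satisfy $\sum_{l\ge i}a_l\le Ka_i$ for all $i$, then $K\ge N/(1+\ln(a_{\max}/a_{\min}))$.*

*Proof.* Let $T_i=\sum_{l\ge i}a_l$. For $x\in[T_{i+1},T_i]$ we have $a_i\ge\max(a_{\min},x/K)$. Hence
$$N=\sum_i\int_{T_{i+1}}^{T_i}\frac{dx}{a_i}\le\int_0^{Ka_1}\frac{dx}{\max(a_{\min},x/K)}=K\Big(1+\ln\frac{a_1}{a_{\min}}\Big).\qquad∎$$

We also use the numbers $\tau_i=\sqrt{2b_i(\lambda_i-\lambda_{k+1})}$, with $\tau_{k+1}=0$. For any positive $b_1,\dots,b_k$, ordered or not,
$$2(b_i-b_j)(\lambda_i-\lambda_j)\le(\tau_i-\tau_j)^2\qquad(i,j\le k+1), \tag{10}$$
by the inequality of arithmetic and geometric means. Moreover,
$$\mathcal B_b(\dot U)\ge\sum_i\tau_i^2\|\dot u_i\|^2\qquad\text{if all }\dot u_i\in U^\perp. \tag{11}$$

### C.1 Proof of Theorem 2

Apply Theorem 1 to $J_{l,l+1}$. By (1) and (2),
$$\mu(\rho_l^2+\rho_{l+1}^2)\le2(b_l-b_{l+1})(\lambda_l-\lambda_{l+1}).$$
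Dividing by the gap and summing over $l\ge i$ gives
$$2b_i\ge\mu\sum_{l=i}^k\frac{\rho_l^2+\rho_{l+1}^2}{\lambda_l-\lambda_{l+1}}.$$
The span of $u_{m-q},\dots,u_m$ lies in $U^\perp$ and has dimension $q+1$. It therefore contains a unit vector $y$ such that the tangent vector with $\dot u_i=y$ and all other columns zero has $\dot s(\dot U)=0$. By (1) and Theorem 1,
$$M\rho_i^2\ge2b_i(\lambda_i-\lambda_{m-q}).$$
The last two displays give $\kappa\ge\kappa_q^*$.

Since $\lambda_i-\lambda_{m-q}\ge\sum_{l=i}^k(\lambda_l-\lambda_{l+1})$, the Cauchy–Schwarz inequality gives $\sum_{l\ge i}\rho_l\le\sqrt{\kappa_q^*}\,\rho_i$ for every $i$. Lemma 10 completes the proof. ∎

### C.2 Proof of Corollary 3

(a) Let $v$ attain the minimum in Definition 2.2. Since $\theta^*\in\mathcal A$, the limit equals
$$\operatorname{dist}(p_t(H)v,\mathcal A)\ge1-\|(I-p_t(H))v\|.$$
Markov's inequality for polynomials states that a polynomial of degree at most $t$, bounded by 1 in absolute value on $[0,M]$, has derivative bounded by $2t^2/M$ there. Thus $0\le1-p_t(x)\le\min(2,2t^2x/M)$, and $(1-p_t(x))^2\le4t^2x/M$. As $H\succeq0$,
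$$\|(I-p_t(H))v\|^2\le4t^2\,v^\top Hv/M=4t^2/\kappa .$$
For gradient descent, $p_t(x)=\prod_j(1-\eta_jx)$ has factors in $[-1,1]$. Then $1-p_t(x)\le2tx/M$, which replaces $t^2$ by $t$.

(b) The map $g=\mathrm{id}-\eta\nabla L_{P_0}$ is a local diffeomorphism everywhere, so preimages of null sets are null. The largest eigenvalue $\gamma$ of $I-\eta H$ is at least $1-1/\kappa$. Let $\Pi_\gamma$ project onto its eigenspace, and let $\gamma'<\gamma$ be the next eigenvalue, or 0 if there is none.

For $0<\delta<(\gamma-\gamma')/4$, take a ball around $\theta^*$ on which $\|dg-dg(\theta^*)\|\le\delta$. Consider two orbits that stay in this ball. If their difference $x$ satisfies $\|(I-\Pi_\gamma)x\|\le\|\Pi_\gamma x\|$, then the next difference $x'$ satisfies
$$\|\Pi_\gamma x'\|\ge(\gamma-2\delta)\|\Pi_\gamma x\|\ge(\gamma'+2\delta)\|\Pi_\gamma x\|\ge\|(I-\Pi_\gamma)x'\|.$$
So the set of points whose orbits stay in the ball and converge at an exponential rate below $\gamma-2\delta$ meets each translate of the eigenspace at most once. By Fubini's theorem it is null. Taking all preimages under $g$, for a sequence $\delta\to0$, proves the claim. ∎

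### C.3 Proof of the lower bound in Theorem 6

The quantities $M$, $\mu$ and $R$ are continuous in $\Sigma$ near $\Sigma_0$. For $\mu$, this holds because $h\succ0$, so minimizing over $\dot s$ gives a continuous Schur complement. It therefore suffices to treat a covariance supplied by Proposition 9.

Put $a=(1+q/n)(1+\ln R)$. Since $\kappa\ge1$, we may assume $k\ge64a$.

Let $\mathcal I=\{i:\tau_i>\sqrt M\rho_i\}$. Consider the tangent vectors with $\dot u_i\in\mathcal E_i\cap U^\perp$ for $i\in\mathcal I$ and all other columns zero. By (1) and (11), a nonzero one with $\dot s(\dot U)=0$ would have Rayleigh quotient above $M$. Hence $\dot s$ is injective on this space, and $|\mathcal I|(n-p)\le q$. This gives $|\mathcal I|\le4q/(3n)\le k/2$.

Among the remaining indices, at least $N\ge k/(2(1+\ln R))$ have $\rho_i$ in a common interval $[\rho,e\rho)$. For these, $0\le\tau_i\le e\rho\sqrt M$. Sort them by $\tau_i$ and form $\lfloor N/(2p+2)\rfloor$ disjoint consecutive groups of size $2p+2$. Since $2p+2\le16(1+q/n)$, there are at least $k/(64a)$ groups.

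The skew-symmetric matrices $\Omega$ supported on one group form a space of dimension $(p+1)(2p+1)$. Requiring column $i$ of $U\Omega$ to lie in $\mathcal E_i$ for every $i$ imposes at most $p(2p+2)$ equations. So there is a nonzero solution. For it, Proposition 9, (1) and (10) give
$$2\mu\rho^2\sum_{i<j}\Omega_{ij}^2\le\mathcal B_b(U\Omega)=\sum_{i<j}2(b_i-b_j)(\lambda_i-\lambda_j)\Omega_{ij}^2\le\sum_{i<j}(\tau_i-\tau_j)^2\Omega_{ij}^2 .$$
Thus the $\tau_i$ in each group span an interval of length at least $\rho\sqrt{2\mu}$. Adding these lengths gives
$$\frac{k}{64a}\,\rho\sqrt{2\mu}\le e\rho\sqrt M,$$
and so $\kappa\ge(k/(128a))^2$. ∎

### C.4 Proof of Theorem 7

We may assume $k\ge d$.

**The random event.** We use Lemma 2.2 of [4]. It states that the projection of a unit vector in $\mathbb R^N$ onto a uniform $d$-dimensional subspace has squared length at most $\beta d/N$ with probability at most $\exp(\frac d2(1-\beta+\ln\beta))$, for $0<\beta<1$ and $d<N$. For $\beta=1/4$ this is at most $e^{-d/4}\le m^{-4}$.

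For $i\le k+1-d$ and coordinates $a<a'$, let $\zeta_{iaa'}$ be the vector with $\zeta_{iaa'}^\top x=x_a(u_i)_{a'}-x_{a'}(u_i)_a$. It is orthogonal to $u_i$. Given $u_i$, the span of $u_{i+1},\dots,u_{i+d}$ is uniform in $u_i^\perp$. By a union bound, with probability at least $1-1/m$,
$$\frac1d\sum_{j=i+1}^{i+d}(\zeta_{iaa'}^\top u_j)^2\ge\frac{\|\zeta_{iaa'}\|^2}{4(m-1)}\qquad\text{for all }i,a,a'. \tag{12}$$
This event involves neither the loss nor $G$. Assume that it holds.

**The preconditioned distance.** For a positive diagonal matrix $D$, Lagrange's identity gives
$$x^\top\widetilde Dx:=\min_c\,(x+cu_i)^\top D(x+cu_i)=\frac1{u_i^\top Du_i}\sum_{a<a'}D_{aa}D_{a'a'}(\zeta_{iaa'}^\top x)^2 .$$
Let $D_{1,i}$ and $D_{2,i}$ be the blocks of $G$ for row $i$ of $W_1$ and column $i$ of $W_2$. Put
$$K_i=(S_1)_{ii}^2\widetilde D_{1,i}+(S_2)_{ii}^2\widetilde D_{2,i},\qquad\omega_i^2=\frac{\operatorname{Tr}K_i}{m-1}.$$
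The squared $G$-distance from $d\Theta(\dot U,\dot s)$ to $\mathcal A$ is $\sum_i\dot u_i^\top K_i\dot u_i$. Also $K_iu_i=0$, and the eigenvalues of $K_i$ on $u_i^\perp$ lie in $[G_{\min}\rho_i^2,G_{\max}\rho_i^2]$. Hence $\omega_{\max}/\omega_{\min}\le R\sqrt{\operatorname{cond}(G)}$.

**Low curvature.** The matrix $K_i$ is a nonnegative combination of the matrices $\zeta_{iaa'}\zeta_{iaa'}^\top$. By (12), some $j\in\{i+1,\dots,i+d\}$ has $u_j^\top K_iu_j\ge\omega_i^2/4$. Apply Theorem 1 and (10) to $J_{ij}$. Since $\tau$ is decreasing,
$$\tfrac12\sqrt{\mu_G}\,\omega_i\le\tau_i-\tau_{i+d}. \tag{13}$$

**High curvature.** Consider tangent vectors with $\dot u_i=y\in U^\perp$ and all other columns zero. Impose $\dot s(\dot U)=0$ and $y^\top D_{1,i}u_i=y^\top D_{2,i}u_i=0$. The solutions form a space of dimension at least $n-q-2\ge m/2$, so some unit solution has $y^\top K_iy\le2\omega_i^2$. For it, $v=d\Theta(\dot U,0)$ has $v^\top Gv=y^\top K_iy$. By (11),
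$$\tau_i^2\le2M_G\,\omega_i^2. \tag{14}$$

Now take the indices $i_l=1+(l-1)d$ for $l=1,\dots,\lfloor k/d\rfloor$. Summing (13) and using (14) gives $\sum_{l'\ge l}\omega_{i_{l'}}\le\sqrt{8\kappa_G}\,\omega_{i_l}$. Lemma 10 completes the proof. ∎

## D Constructions

### D.1 Optimal losses

**Extending a loss from the Stiefel manifold.** Let $\iota$ embed $\mathrm{St}$ smoothly in parameter space. On a tubular neighborhood of its compact image, let $\iota(\pi(\theta))$ be the nearest point of the image. Choose a smooth function $\chi$ with values in $[0,1]$, compactly supported in this neighborhood and equal to 1 near the image. Define
$$\ell(\theta,x)=\chi(\theta)\Big[f_b(\pi(\theta),x)+\tfrac12\|\theta-\iota(\pi(\theta))\|^2\Big]+(1-\chi(\theta))\big(b_1\|x\|^2+1\big). \tag{15}$$
The expectation of the $j$th term of $f_b$ is minimized exactly when the first $j$ columns span the top $j$ eigenvectors. Also $f_b\le b_1\|x\|^2$. So the global minimizers of the expectation of (15) are exactly the points $\iota(U)$ with $U$ the ordered components, up to sign. At such a point the Hessian is block diagonal. It equals $\mathcal B_b$ on the tangent space and the identity on the normal space.

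*Proof of Theorem 4.* Take $\iota(U)=(S_1U^\top,US_2)$ and
$$2b_i=\sum_{l=i}^k\frac{\rho_l^2+\rho_{l+1}^2}{\lambda_l-\lambda_{l+1}} .$$
The vectors $J_{ij}$ diagonalize both $\mathcal B_b$ and the metric $\sum_i\rho_i^2\|\dot u_i\|^2$. The tangential eigenvalues are therefore
$$\nu_{ij}=\frac{\lambda_i-\lambda_j}{\rho_i^2+\rho_j^2}\sum_{l=i}^{\min(j-1,k)}\frac{\rho_l^2+\rho_{l+1}^2}{\lambda_l-\lambda_{l+1}} .$$
Each gap in the sum is at most $\lambda_i-\lambda_j$, so $\nu_{ij}\ge1=\nu_{i,i+1}$. Also $\nu_{ij}\le\nu_{im}$ and $\max_i\nu_{im}=\kappa_0^*$. The normal eigenvalues equal 1. ∎

*Proof of Corollary 5.* Let $N=\lceil k/2\rceil$. For $i\le N$, Theorem 2 gives $\kappa\ge\frac k2\sum_{l=i}^N\rho_l^2/\rho_i^2$. Applying Lemma 10 to the numbers $\rho_l^2$ gives
$$\kappa\ge\frac k2\max\Big(1,\frac{k}{2(1+2\ln R)}\Big).$$
For the upper bound, take $\rho_i=R^{-i/k}$ in Theorem 4. Then
$$\kappa_0^*\le2k\sum_{l=0}^{k-1}R^{-2l/k}\le2k\min\Big(k,\,1+\frac{k}{2\ln R}\Big).\qquad∎$$

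*Proof of the upper bound in Theorem 6.* Take $S_1=S_2=I$ and $b$ as above, so that $\mathcal B_b(\dot U)\ge2\|\dot U\|_F^2$. Choose a linear map $\psi:\mathbb R^{m\times k}\to\mathbb R^{mk}$ with $\|\psi(\dot U)\|^2=\mathcal B_b(\dot U)-2\|\dot U\|_F^2$ on the tangent space at the components of $P_0$. Use (15) with $\iota(U)=(U^\top,U,\psi(U))$, and let $\Theta(U,s)=(U^\top,U,s)$. The induced metric at the solution equals $\mathcal B_b$, so $H=I$. ∎

**A loss on pairs of examples.** Treat the eigenvalues $\lambda_i$ of $P_0$ as constants, and consider
$$\sum_{i<j\le k}\frac{2(u_i^\top\Sigma u_j)^2}{(\lambda_i-\lambda_j)^2}+\sum_{i\le k}\frac{\|\Pi\Sigma u_i\|^2}{\lambda_i^2}$$
as a function of $U\in\mathrm{St}$ and $\Sigma$. It is quadratic in $\Sigma$, so it is an expectation over two independent examples. It is nonnegative and vanishes at eigenvectors. Add $\varepsilon f_b$ to select the ordered components, and extend as in (15) with $\iota(U)=(U^\top,U)$. As $\varepsilon\to0$, the Hessian eigenvalues at $P_0$ tend to 1 and to the numbers $(1-\lambda_j/\lambda_i)^2$ with $i\le k<j$. The limiting condition number is $(1-\lambda_{k+1}/\lambda_k)^{-2}$, which is at most 4 on the instance of Section 7.

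### D.2 Proof of Proposition 8

Write $Q_t=Q(W^{(t)})$. Its span is that of $\Sigma^tW^{(0)}$. For a matrix $W$, the tangent of its largest principal angle with $U$ is $\|\Pi W(U^\top W)^{-1}\|$. Each multiplication by $\Sigma$ scales this by at most $\lambda_{k+1}/\lambda_k$. Hence
$$\big\|W^{(t+1)}W^{(t+1)\top}-\Sigma UU^\top\Sigma\big\|=\big\|\Sigma(Q_tQ_t^\top-UU^\top)\Sigma\big\|\le\lambda_1^2(\lambda_{k+1}/\lambda_k)^t\tan\phi .$$
The top $k$ eigenvalues of $\Sigma UU^\top\Sigma$ are $\lambda_i^2$, with eigenvectors $u_i$, and each is separated from the others by at least $\delta$. By Corollary 1 of [19], a symmetric perturbation of norm $\Delta$ moves such a unit eigenvector by at most $2^{3/2}\Delta/\delta$, up to sign. This bounds the error in each column of $Q_{t+1}$. Multiplying by $\Sigma$ gives the claim. ∎
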